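# NABLA FRACTIONAL ADAPTIVE LAWS THAT SELECT MINIMAL COUPLING GAINS, WITH APPLICATION TO DISTRIBUTED OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

Fractional adaptive laws tune coupling gains without global information, but Lyapunov arguments do not tell where the gains go. This paper determines their limit for nabla Caputo systems of order $\alpha\in(0,1)$ in three settings. For high-gain stabilizable networks with a symmetric linearization, no quadratic term, a step-size bound and an arbitrarily small vanishing dither, the state tends to zero almost surely. The gains tend to the nearest gains that are not linearly unstable, so they solve a semidefinite program. For linear cooperative networks on strongly connected digraphs, with a positive initial state and an initial Perron eigenvalue in $(0,1)$, the gains converge without dither to an identified point of the stability boundary. For a strongly convex sum of smooth, possibly nonconvex costs, a dithered algorithm on a two-way spanning tree converges at the rate $k^{-\alpha}$ under a step-size bound. Its limiting gains make the smallest change that convexifies the problem at the optimum. Finally, a dithered quadratic adaptive law started at unstable gains cannot reduce the root mean square of its detectable driving signal below the order $k^{-\alpha/2}$.

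*Keywords:* distributed optimization, fractional calculus, adaptive gains, spanning trees, semidefinite programming

*Classification:* 26A33, 90C22, 93A16, 93C40

## 1. INTRODUCTION

Adaptive coupling gains allow a network to optimize or synchronize without knowing its Laplacian spectrum [10, 16]. One of their purposes is to avoid the large gains prescribed by worst-case analysis. Classical integral laws meet this purpose only in part, because they retain whatever the transient puts into them. Convergence theorems for such laws give a finite limit, which in general depends on the initial state [13, 14, 16]. Optimal weights have been sought by adding eigenvalue estimators on faster time scales [8]. Tuning to a stability boundary has been obtained by holding the state at a nonzero amplitude [9].

Fractional adaptive laws have been proposed for synchronization [15] and, by Peng, Wei, Zhou and Yue [12], for distributed optimization along a directed spanning tree (DST). Their theory is much less complete. The Lyapunov method gives boundedness and convergence of the error in the mean [1]. Pointwise results are available under excitation conditions [4, 5]. The Mittag–Leffler convergence stated in [12] rests on a lemma that does not hold (Remark 3 below). These results leave open what the gains converge to, and whether the fractional order changes the answer.

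The starting point here is that a fractional sum forgets. If the error decays quickly, the gains drift back to their initial values. If those values are unstable, the error grows again. In the settings below, this competition ends exactly on the stability boundary. The contributions are as follows.

i) For high-gain stabilizable networks with a symmetric linearization, no quadratic term, a step-size bound and a vanishing dither, the standard fractional law computes the projection of the initial gains onto the gains that are not linearly unstable (Theorem 3.1, Corollary 3.2). Convergence is global and almost sure. The limit is independent of the initial state and of $\alpha$, and repeated critical eigenvalues are allowed.

ii) For smooth costs with a strongly convex sum, under a step-size bound, a dithered algorithm on a two-way spanning tree attains the rate $k^{-\alpha}$ together with the optimal convexifying gains (Theorem 3.3).

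iii) For linear cooperative networks on any strongly connected digraph, with a positive initial state and an initial Perron eigenvalue in $(0,1)$, the limit is identified without symmetry or dither (Theorem 3.4).

iv) Under dither and detectability, a quadratic law started at unstable gains keeps the root mean square of its driving signal above a multiple of $k^{-\alpha/2}$ (Theorem 3.5). For the dithered consensus algorithm of [12] with unstable initial gains and a small gradient weight, this is the exact order of the error (Corollary 3.6).

To my knowledge, neither these limits nor the lower bound were known. Three ideas are borrowed. The initial value acts as the anchor in Halpern's iteration [6]. Noise excludes unstable equilibria, as in stochastic approximation [11]; see [2] for fractional linearized instability. A good starting time is chosen as in the rising sun lemma of F. Riesz.

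Section 2 collects the tools, Section 3 proves the main results, Section 4 gives examples, and Section 5 concludes.

## 2. PRELIMINARIES

### 2.1. Notation

The Euclidean norm is $|\cdot|$, and $M^{\mathrm s}=(M+M^\top)/2$. Vector inequalities are componentwise, while $\succeq$ is the semidefinite order. A matrix is Metzler if its off-diagonal entries are nonnegative. Its rightmost eigenvalue is real and is denoted by $\lambda_{\max}$. Standard Perron–Frobenius facts are used freely. The letters $c,C$ denote positive constants that may change from line to line. Kronecker factors $\otimes\mathbf I_n$ are omitted.

### 2.2. Graph theory

Let $\mathcal G$ be a weighted digraph on $N$ nodes with Laplacian $\mathcal L$. If it is strongly connected and weight-balanced, then $\mathcal L^{\mathrm s}\succeq0$, and the kernels of $\mathcal L$, $\mathcal L^\top$ and $\mathcal L^{\mathrm s}$ all consist of the consensus vectors.

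Fix a DST rooted at node 1, and let $i_p$ be the parent of node $p+1$. Put
$$(\Xi x)_p=x_{i_p}-x_{p+1},\qquad T_b=\Xi^\top\operatorname{diag}(b)\,\Xi,\qquad b\in\mathbb R^{N-1}.$$
The kernel of $\Xi$ is the consensus space, and $\Xi^\top$ is injective.

### 2.3. Nabla fractional calculus

Throughout, $0<\alpha<1$ and the initial time is 0. Define three positive decreasing sequences by
$$(1-\zeta)^{\alpha}=1-\sum_{j\ge1}a_j\zeta^j,\qquad (1-\zeta)^{-\alpha}=\sum_{j\ge0}h_j\zeta^j,\qquad \zeta(1-\zeta)^{\alpha-1}=\sum_{j\ge1}\omega_j\zeta^j .$$
Then $\omega_k=\sum_{j\ge k}a_j$ and $\omega_1=h_0=1$. Moreover, $\omega_k\sim k^{-\alpha}/\Gamma(1-\alpha)$ and $h_k\sim k^{\alpha-1}/\Gamma(\alpha)$.

The Caputo difference $\mathrm D={}^{\mathrm C}_0\nabla^\alpha_k$ and the fractional sum $\mathrm I={}^{\mathrm G}_0\nabla^{-\alpha}_k$ are
$$\mathrm Dz(k)=z(k)-\sum_{j=1}^{k-1}a_{k-j}z(j)-\omega_kz(0),\qquad \mathrm Ir(k)=\sum_{j=1}^kh_{k-j}r(j).\tag{1}$$
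Multiplication of generating functions gives
$$\mathrm{ID}z=z-z(0),\qquad \mathrm I\omega=1,\qquad \sum_{j=1}^kr(j)=\sum_{j=1}^k\omega_{k+1-j}\,\mathrm Ir(j).\tag{2}$$

The weights subtracted in (1) sum to one. Hence, for a convex function $V$ and any subgradient $V'$ at $z(k)$, one has the familiar inequality [17]
$$\mathrm D[V(z)](k)\le\langle V',\mathrm Dz(k)\rangle.\tag{3}$$
Since $h_k\to0$,
$$r\ge0,\quad \sup \mathrm Ir<\infty,\quad \varepsilon(k)\to0\quad\Longrightarrow\quad \mathrm I(\varepsilon r)\to0.\tag{4}$$

### 2.4. Technical lemmas

**Lemma 2.1.** Let $z$ be a bounded sequence in a Euclidean space, and let $e=z-z^*$. Suppose that $\langle e,\mathrm Dz\rangle\le r$ with $\mathrm Ir\to0$. Suppose also that the Cesàro means of $t(k)=\max\{\langle e(k),e(0)\rangle,0\}$ tend to zero. Then $z(k)\to z^*$.

*Proof.* Put $E(k)=|e(k)|^2$ for $k\ge1$, and $E(0)=0$. Using $2\langle e(k),e(j)\rangle\le E(k)+E(j)$ for $j\geq 1$ in (1) gives
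$$\langle e,\mathrm Dz\rangle\ge\tfrac12\mathrm DE-\omega t.$$
Thus $E\le2\mathrm Ir+2\mathrm I(\omega t)$.

In $\mathrm I(\omega t)(k)$, the indices $j\le\varepsilon k$ and $j\ge(1-\varepsilon)k$ contribute $O(\varepsilon^{1-\alpha}+\varepsilon^\alpha)+o(1)$. For fixed $\varepsilon$, the remaining weights $h_{k-j}\omega_j$ are $O(1/k)$, so their contribution tends to zero. □

**Lemma 2.2.** If $\mathrm Dz=M(k)z$ and $M(k)$ tends to a Hurwitz matrix $M$, then $z(k)/\omega_k\to-M^{-1}z(0)$.

*Proof.* Let $\mathrm D_0$ be the operator $\mathrm D$ without its last term in (1). The generating function of $\mathrm D_0\omega$ is $\zeta(1-\zeta)^{2\alpha-1}$, so $\mathrm D_0\omega=o(\omega)$. Hence $r=z+\omega M^{-1}z(0)$ satisfies $\mathrm D_0r=M(k)r+o(\omega)$.

Choose an inner product in which $\langle r,Mr\rangle\le-2c|r|^2$. By (3), for every $\varepsilon>0$,
$$\mathrm D_0|r|+c|r|\le\varepsilon\omega\quad\text{for large }k.$$
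Let $\omega'$ be the analogue of $\omega$ for an order $\alpha'\in(\alpha,1)$. Then $\omega'=o(\omega)$ and $\mathrm D_0\omega'=o(\omega')$. Therefore $\bar r=2\varepsilon\omega/c+R\omega'$ satisfies $\mathrm D_0\bar r+c\bar r\ge\varepsilon\omega$ beyond some time independent of $R\ge0$.

Choose $R$ so that $|r|\le\bar r$ until both inequalities hold. Induction using (1) gives $|r|\le\bar r$ for all $k$. Since $\varepsilon$ is arbitrary, $r=o(\omega)$. □

The remaining lemmas concern the adaptive system
$$\mathrm Du=\Phi(u,b)+B\xi,\qquad \mathrm Db=q(v),\qquad v=\Pi u,\qquad b(0)=b^0.\tag{5}$$
Here $\Phi\in C^1$, $\Phi(0,b)=0$, $B$ is a constant matrix, $\Pi$ is an orthogonal projection, and the entries of $q$ are quadratic forms. The system is assumed to be *detectable*: for every $R$,
$$|u|\le C_R\big(|v|+|\Pi\Phi(u,b)|\big)\quad\text{whenever }|b|\le R.\tag{6}$$
This is automatic if $\Pi=\mathbf I$. Write $z=(u,b)$ and $\Psi(z)=(\Phi(u,b),q(v))$.

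The entries of the *dither* $\xi(1),\xi(2),\dots$ are independent, and those of $\xi(k)$ are uniform on $[-\sigma k^{-2},\sigma k^{-2}]$. The case $\sigma=0$ is deterministic. As in [12], each step of (5) is implicit. A solution is any choice of $z(k)$, measurable in $\xi(1),\dots,\xi(k)$, that satisfies (5). Uniqueness is not needed.

**Lemma 2.3.** Suppose that, for some inner product and some $z^\sharp$,
$$\langle z-z^\sharp,\Psi(z)\rangle\le-c|v|^2\quad\text{for all }z.$$
Then solutions exist, $z$ and $\mathrm I|v|^2$ are bounded, and $\sum_{j\le k}|v(j)|^2=O(k^{1-\alpha})$.

*Proof.* The map $z\mapsto z-\Psi(z)$ is continuous and coercive. It is therefore onto and proper, and has a measurable right inverse. This gives existence.

The rest is the standard estimate, cf. [1]. By (2), (3) and the summability of $\xi$,
$$|z(k)-z^\sharp|^2+2c\,\mathrm I|v|^2(k)\le|z(0)-z^\sharp|^2+C\max_{j\le k}|z(j)-z^\sharp|.$$
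Both terms on the left are therefore bounded. The last identity in (2) gives the bound on the sum. □

Let $\Lambda=\{(1-\zeta)^\alpha:|\zeta|<1\}$. This is an open subset of the right half-plane containing $(0,1)$. Put $\ell_k=\lceil k^{\alpha/2}\rceil$.

**Definition 2.4.** A gain $\beta$ is *unstable* if $\partial_u\Phi(0,\beta)$ has an eigenvalue in $\Lambda$ with a left eigenvector $\psi$ such that $\psi B\ne0$. It is *repelling with radius $\rho$* for a trajectory if only finitely many $k$ satisfy
$$|z(j)-(0,\beta)|<2\rho\quad\text{for all }k\le j\le k+\ell_k.\tag{7}$$

**Lemma 2.5.** Let $\sigma>0$. Each unstable gain is almost surely repelling, with a nonrandom radius. Almost surely, all unstable gains are repelling simultaneously.

*Proof.* Let $(1-\zeta_0)^\alpha$ and $\psi$ be the eigenvalue and eigenvector, with $|\zeta_0|<1$. Choose a column $B_l$ of $B$ with $\psi B_l\neq0$. Extend $\psi$ and $B_l$ by zeros in the $b$ coordinates. Then $\psi$ is a left eigenvector of
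$$\mathcal J=\Psi'(0,\beta)=\operatorname{diag}(\partial_u\Phi(0,\beta),0).$$
Choose $r\in(|\zeta_0|,1)$ such that $(1-\zeta)^\alpha\mathbf I-\mathcal J$ is invertible on $|\zeta|=r$. Given $\varepsilon>0$, choose $\rho\le1/2$ such that $|\Psi'-\mathcal J|\le\varepsilon$ on the ball in (7).

Fix $k$. Take two realizations that both satisfy (7) and differ only in the $l$th entry of $\xi(k)$, by an amount $t$. Their trajectories agree before time $k$. Let $\Delta(j)$ be their difference at time $k+j$ for $0\le j\le\ell_k$, and put $\Delta(j)=0$ for larger $j$. In terms of generating functions,
$$\big((1-\zeta)^\alpha\mathbf I-\mathcal J\big)\widehat\Delta(\zeta)=tB_l+\widehat R(\zeta),\tag{8}$$
where $|R(j)|\le\varepsilon|\Delta(j)|$ for $j\le\ell_k$, and $|R(j)|\le2$ for $j>\ell_k$.

Use the norm $\|R\|^2=\sum_jr^{2j}|R(j)|^2$. Parseval's identity and the bounds on $R$ give
$$\|\Delta\|\le C(|t|+\|R\|),\qquad \|R\|\le\varepsilon\|\Delta\|+Cr^{\ell_k},$$
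with $C$ independent of $\varepsilon$ and $k$. For small $\varepsilon$, it follows that $\|R\|\le C(\varepsilon|t|+r^{\ell_k})$.

Now evaluate (8) at $\zeta_0$ and multiply by $\psi$. The left side vanishes, so the Cauchy–Schwarz inequality gives $|t|\le C\|R\|$. Fixing $\varepsilon$ small enough yields $|t|\le Cr^{\ell_k}$.

Thus, with all other entries fixed, the values of this entry for which (7) holds form a set of diameter at most $Cr^{\ell_k}$. By Fubini's theorem, (7) has probability at most $Ck^2r^{\ell_k}/\sigma$. These probabilities are summable, and the Borel–Cantelli lemma proves the first claim.

Countably many of the open balls in (7) cover all points $(0,\beta)$ with $\beta$ unstable. This proves the second claim. □

**Lemma 2.6.** Suppose that a block $s$ of $u$ satisfies $\mathrm Ds=M(z)s$ with $s(0)>0$ and $M$ continuous. Suppose that $M(z(k))$ is Metzler with $\lambda_{\max}<1$ for all $k$. If $M(0,\beta)$ is an irreducible Metzler matrix with $\lambda_{\max}>0$, then $\beta$ is repelling.

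*Proof.* Since $(\mathbf I-M(z(k)))^{-1}\ge0$, induction gives $s(k)\ge0$. Let $\psi>0$ be a left Perron vector of $M(0,\beta)$. On a small ball around $(0,\beta)$, one has $\psi M(z)\ge\lambda\psi$ for some $\lambda\in(0,1)$. If (7) holds for this ball, then $m=\psi s$ satisfies
$$(1-\lambda)m(j)\ge\sum_{i=1}^{j-1}a_im(j-i)+\omega_jm(0),\qquad k\le j\le k+\ell_k.$$
Since $\sum a_i=1$, there are an integer $\nu$ and a number $\kappa>1$ with $\sum_{i\le\nu}a_i\kappa^{-i}\ge1-\lambda$. Induction gives
$$m(k+j)\ge m(0)\,\omega_{k+\ell_k}\kappa^{j-\nu},\qquad0\le j\le\ell_k.$$
At $j=\ell_k$ the right side tends to infinity with $k$. This contradicts (7) for large $k$. □

**Lemma 2.7.** Let $k\to\infty$ along a sequence on which $\sum_{j\le k}|v(j)|^2=O(k^{1-\alpha})$. Along this sequence,
$$\sum_{j\le k}\big(|v(j)|^2+|\mathrm Dv(j)|^2+|B\xi(j)|^2+|b(j)-b(j-1)|\big)=O(k^{1-\alpha}).\tag{9}$$
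If $\beta$ is repelling with radius $\rho$, then $\#\{j\le k:|b(j)-\beta|<\rho\}=o(k)$ along the same sequence.

*Proof.* Jensen's inequality in (1) gives
$$\sum_{j\le k}|\mathrm Dv(j)|^2\le4\sum_{j\le k}|v(j)|^2+2|v(0)|^2\sum_{j\le k}\omega_j.$$
Also $b=b^0+\mathrm Iq(v)$ and $h_0+\sum_{j\ge1}|h_j-h_{j-1}|=2$. The variation of $b$ up to time $k$ is therefore at most $C\sum_{j\le k}|v(j)|^2$. This proves (9).

Split $\{1,\dots,k\}$ into blocks of length $\ell_k+1$ and one shorter remainder. For fixed $\varepsilon>0$, all but $O(k^{1-\alpha})$ blocks contribute at most $\varepsilon$ to (9). The exceptional blocks and the remainder contain $O(k^{1-\alpha/2})$ indices.

Suppose that one of the other blocks contains an index with $|b(j)-\beta|<\rho$. Throughout that block, $|b-\beta|<\rho+\varepsilon$, and (6) gives $|u|\le C\sqrt\varepsilon$. For small $\varepsilon$, the first index of the block then satisfies (7). Only finitely many indices do so, and such blocks contribute $O(\ell_k)$ further indices. □

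### 2.5. Problem setup

The distributed consensus optimization problem is
$$\min_{x\in\mathbb R^{Nn}}f(x)=\sum_{i=1}^Nf_i(x_i)\quad\text{subject to}\quad x_1=\dots=x_N.\tag{10}$$

**Assumption 1.** Each $f_i:\mathbb R^n\to\mathbb R$ is $C^3$ with a bounded Hessian, and $\sum_if_i$ is strongly convex on $\mathbb R^n$. The individual costs may be nonconvex.

**Assumption 2.** The digraph $\mathcal G$ is weight-balanced and strongly connected.

Let $x^*$ solve (10). For a gradient weight $\gamma_1>0$, put $g=\gamma_1\nabla f$ and $H=\gamma_1\nabla^2f(x^*)$.

## 3. MAIN RESULTS

### 3.1. Gain selection problem

Consider the following case of (5):
$$\mathrm Du=G(u)-A(b)u+B\xi,\qquad \mathrm Db_p=u^\top A_pu,\qquad A(b)=\sum_pb_pA_p,\tag{11}$$
where the matrices $A_p=\Pi A_p\Pi$ are symmetric and positive semidefinite. The usual node-based and edge-based laws have this form. Note that $b(k)\ge b^0$. Define
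$$W(u,\beta)=u^\top\big(G(u)-A(\beta)u\big),\qquad S=\{\beta\ge b^0:A(\beta)\succeq G'(0)^{\mathrm s}\}.$$

The hypotheses are:

- **(H1)** There is $b^\sharp\ge b^0$ with $W(u,b^\sharp)\le-c|v|^2$ for all $u$.
- **(H2)** There is $\theta\in[0,1)$ with $W(u,b^0)\le\theta|u|^2$ for all $u$.
- **(H3)** $W(u,\beta)\le o(1)|v|^3$ as $u\to0$, uniformly for $\beta$ in bounded subsets of $S$.

Condition (H1) is high-gain stabilizability, and $b^\sharp$ need not be known. Condition (H2) is a step-size bound for the implicit step. Linearizing (H1) gives $b^\sharp\in S$. The closed convex set $S$ therefore has a unique point $b^*$ nearest to $b^0$.

**Theorem 3.1.** Assume (H1)–(H3). Consider a trajectory of (11) for which every $\beta\ge b^0$ outside $S$ is repelling. Then
$$u(k)\to0,\qquad b(k)\to b^*,\qquad \frac{\Gamma(2-\alpha)}{k^{1-\alpha}}\sum_{j=1}^ku(j)^\top A_pu(j)\to b_p^*-b^0_p.\tag{12}$$

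*Proof.* For every $\beta$, the adaptive terms cancel in the identity
$$\langle z-(0,\beta),\Psi(z)\rangle=W(u,\beta).\tag{13}$$
In particular, Lemma 2.3 applies by (H1).

*Step 1: approach to $S$ in the mean.* Choose $R$ with $|b^\sharp|\le R$ and $|b(k)|\le R$ for all $k$. Put
$$S_0=S\cap\{|\beta|\le R\},\qquad d(k)=\operatorname{dist}\big(z(k),\{0\}\times S_0\big).$$
For $\varepsilon>0$, the compact set
$$\{\beta\ge b^0:|\beta|\le R,\ \operatorname{dist}(\beta,S_0)\ge\varepsilon\}$$
consists of repelling gains. By a finite covering and Lemma 2.7, $b$ visits it $o(k)$ times up to time $k$. By (6) and (9), $\sum_{j\le k}|u(j)|^2=o(k)$. Hence
$$\sum_{j\le k}d(j)=o(k).\tag{14}$$

*Step 2: a local maximum principle.* Convergence in the mean still allows rare large bursts. To exclude them, move $S_0$ slightly towards $b^\sharp$. For $\delta\in(0,1)$, let
$$S_\delta=(1-\delta)S_0+\delta b^\sharp,\qquad d_\delta(k)=\operatorname{dist}\big(z(k),\{0\}\times S_\delta\big).$$
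Then $|d_\delta-d|\le2R\delta$ and $|u|\le d_\delta$.

Let $(0,\beta)$ be the point of $\{0\}\times S_\delta$ nearest to $z(i)$. The distance to a convex set is a convex function, so (3) and (13) give
$$d_\delta(i)\,\mathrm Dd_\delta(i)\le W(u(i),\beta)+|u(i)||B\xi(i)|.$$
If $d_\delta(i)=0$, then $\mathrm Dd_\delta(i)\le0$ directly. Since $W(u,\beta)\le W(u,b^0)$, condition (H2) gives
$$\mathrm Dd_\delta(i)\le\theta d_\delta(i)+|B\xi(i)|\quad\text{for all }i.\tag{15}$$

The function $W$ is affine in $\beta$. By (H1) and (H3), uniformly in $\delta$ and $\beta\in S_\delta$,
$$W(u,\beta)\le o(1)|v|^3-c\delta|v|^2\quad\text{as }u\to0.$$
Put $M=2R+2$. For every sufficiently small $\delta$, it follows that
$$\mathrm Dd_\delta(i)\le|B\xi(i)|\quad\text{whenever }d_\delta(i)\le\frac{M\delta}{1-\theta}.\tag{16}$$

*Step 3: exclusion of bursts.* Fix such a $\delta$ and a large $k$. Let $K$ minimize $\sum_{j=1}^m(d(j)-\delta)$ over $m\in\{0,\dots,k\}$. Comparison with $m=k$ and (14) give $k-K=o(k)$. Comparison with smaller indices gives
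$$\sum_{j=m}^K(d(j)-\delta)\le0,\qquad1\le m\le K.\tag{17}$$
If $K=k$, then $d(k)\le\delta$. Otherwise, we show by induction that $d_\delta(i)\le M\delta$ for $K<i\le k$.

The weights $a_{i-j}$ increase with $j$. On $\{1,\dots,K\}$ they are therefore a nonnegative combination of the indicators of the intervals $[m,K]$. By (17),
$$\sum_{j=1}^Ka_{i-j}d_\delta(j)\le(M-1)\delta P_i,\qquad P_i=\sum_{j=1}^Ka_{i-j}=\omega_{i-K}-\omega_i .$$
Since $k-K=o(k)$, the ratio $P_i/\omega_i$ tends to infinity uniformly for $K<i\le k$. Thus, for large $k$,
$$\omega_id_\delta(0)+|B\xi(i)|\le\delta P_i.$$
Together with the induction hypothesis for $K<j<i$, these estimates give
$$\sum_{j=1}^{i-1}a_{i-j}d_\delta(j)+\omega_id_\delta(0)+|B\xi(i)|\le M\delta.$$
Now (1) and (15) give $d_\delta(i)\le M\delta/(1-\theta)$. Hence (16) applies and improves this to $d_\delta(i)\le M\delta$, which closes the induction.

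Consequently $\limsup d(k)\le(M+2R)\delta$. Letting $\delta\to0$ gives $d(k)\to0$.

*Step 4: identification of the limit.* Put $e=z-(0,b^*)$. By (13), (H3) and $u\to0$,
$$\langle e,\mathrm Dz\rangle\le o(1)\big(|v|^2+\omega\big).$$
The fractional sum of the right side tends to zero by (4) and Lemma 2.3.

The projection $b^*$ satisfies $\langle\beta-b^*,b^0-b^*\rangle\le0$ for all $\beta\in S$. Therefore $\langle e(k),e(0)\rangle\le|e(0)|\,d(k)$, and the right side tends to zero. Lemma 2.1 gives $z\to(0,b^*)$.

Finally, apply the last identity in (2) to $r=u^\top A_pu$, for which $\mathrm Ir\to b_p^*-b_p^0$. □

**Corollary 3.2.** Let $\Pi=B=\mathbf I$ and $\sigma>0$. Assume (H1), (H2), and $G(u)=Ju+o(|u|^2)$ with $J$ symmetric. Then $S$ is exactly the set of gains $\beta\ge b^0$ that are not unstable. For every initial state, (12) holds almost surely, with
$$b^*=\arg\min\{|\beta-b^0|:\ \beta\ge b^0,\ A(\beta)\succeq J\}.$$

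*Proof.* Condition (H3) follows from the expansion of $G$. For $\beta\in S$, the spectrum of $J-A(\beta)$ is nonpositive. For $\beta\ge b^0$ outside $S$, its largest eigenvalue lies in $(0,\theta]\subset\Lambda$. Apply Lemma 2.5 and Theorem 3.1. □

The expansion holds, for example, for every odd $C^2$ map $G$ with a symmetric Jacobian at the origin.

### 3.2. Distributed consensus optimization problem

Agent $i$ keeps an estimate $x_i$ and a probe $s_i$ in $\mathbb R^n$. Tree edge $p$ keeps a multiplier $y_p\in\mathbb R^n$ and a gain $b_p$. The tree edges carry messages in both directions. The algorithm is
$$\begin{aligned}
\mathrm Dx&=-g(x)-(\mathcal L+T_b)x-\Xi^\top y,\\
\mathrm Dy&=\Xi x,\\
\mathrm Ds&=-\tfrac12\big[g(x+s)-g(x-s)\big]-T_bs+\xi,\\
\mathrm Db_p&=|(\Xi x)_p|^2+|(\Xi s)_p|^2 .
\end{aligned}\tag{18}$$
It uses only local gradients and differences between neighbors. The blocks of $g(x^*)$ sum to zero, so there is a unique $y^*$ with $\Xi^\top y^*=-g(x^*)$.

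**Theorem 3.3.** Let Assumptions 1 and 2 hold, let $b^0\ge0$, and suppose that $\gamma_1\nabla^2f_i\succeq-\theta\mathbf I$ for all $i$, with $\theta\in[0,1)$. If $\sigma>0$, then from every initial state, almost surely:

1. The gains converge to
$$b^*=\arg\min\{|\beta-b^0|:\ H+T_\beta\succeq0\}.\tag{19}$$
2. The state $(x,y,s)$ converges to $(x^*,y^*,0)$.
3. The sequence $k^\alpha(x(k)-x^*)$ converges, and its limit is nonzero if $y(0)\ne y^*$.

If $n=1$, $b^0>0$ and $s(0)>0$, the same conclusions hold with $\sigma=0$.

*Proof.* Put $\tilde x=x-x^*$, $\tilde y=y-y^*$ and $u=(\tilde x,\tilde y,s)$. Let $\Pi$ project onto the $(\tilde x,s)$ coordinates. Then (18) has the form (11). Detectability follows from the first equation of (18), since $g$ is Lipschitz and $\Xi^\top$ is injective. The terms containing $\tilde y$ cancel in $W$, leaving
$$W(u,\beta)=-\tilde x^\top[g(x)-g(x^*)]-\tilde x^\top(\mathcal L^{\mathrm s}+T_\beta)\tilde x-\tfrac12s^\top[g(x+s)-g(x-s)]-s^\top T_\beta s.$$
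Consequently $S=\{\beta\ge b^0:H+T_\beta\succeq0\}$. Replacing $\beta$ by $\max(\beta,b^0)$ preserves feasibility in (19) and does not increase the objective. Thus (19) is the projection of $b^0$ onto $S$.

*Conditions (H1) and (H2).* For all $x,x'$,
$$(x-x')^\top[g(x)-g(x')]\ge c|x-x'|^2-C\big(|\Xi x|^2+|\Xi x'|^2\big).\tag{20}$$
For consensus vectors this is strong convexity of $\sum_i f_i$. In general, replacing $x,x'$ by their consensus projections changes the left side by at most $C\tau(|x-x'|+\tau)$, where $\tau=|\Xi x|+|\Xi x'|$. Young's inequality then gives (20).

Applying (20) to the pairs $(x,x^*)$ and $(x+s,x-s)$ proves (H1) when all entries of $b^\sharp$ are large. The lower bound on the Hessians gives (H2).

*Condition (H3).* For $\beta\in S$,
$$H+T_\beta+\mathcal L^{\mathrm s}\succ0.\tag{21}$$
Indeed, $H+T_\beta$ and $\mathcal L^{\mathrm s}$ are positive semidefinite. The kernel of the second is the consensus space, on which the first is positive definite. By compactness, (21) is uniform on bounded subsets of $S$.

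The quadratic Taylor terms cancel in the central difference, so
$$\tfrac12[g(x+s)-g(x-s)]=Hs+O(|\tilde x||s|)+o(|s|^2).$$
For small $u$, it follows that
$$W(u,\beta)\le-c|\tilde x|^2+C|\tilde x|^3+C|\tilde x||s|^2+o(|s|^3)\le C|s|^4+o(|s|^3).$$

*Repelling gains.* Let $\beta\ge b^0$ lie outside $S$. In the linearization, the $s$ block decouples and equals $-(H+T_\beta)$. It has an eigenvalue in $(0,\theta]$, and the dither acts on this block. Thus $\beta$ is unstable, and Lemma 2.5 applies.

In the stated deterministic case, use Lemma 2.6 instead, with
$$M(z)=-T_b-\operatorname{diag}\Big(\frac{\gamma_1}{2}\int_{-1}^1f_i''(x_i+ts_i)\,dt\Big).$$
Theorem 3.1 now proves assertions 1 and 2.

*The rate.* By the integral mean value formula, $(\tilde x,\tilde y)$ solves a linear system whose matrix tends to
$$M=\begin{bmatrix}-(H+T_{b^*}+\mathcal L)&-\Xi^\top\\ \Xi&0\end{bmatrix}.$$
Suppose that $M$ has an eigenvalue with nonnegative real part. By (21), the first block of its eigenvector is zero. The second block then lies in $\ker\Xi^\top=\{0\}$, a contradiction. Hence $M$ is Hurwitz.

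By Lemma 2.2, $\tilde x(k)/\omega_k$ tends to a vector $x_\infty$, and the second block row of $M$ gives $\Xi x_\infty=-\tilde y(0)$. This proves assertion 3. □

**Remark 1.** The limit (19) depends only on $b^0$, the tree and the scaled Hessians at the unknown optimum. Large transients and unfavorable curvature elsewhere leave no trace in it. The rate $k^{-\alpha}$ is that of the discrete Mittag–Leffler function itself.

**Remark 2.** No Laplacian eigenvalue or strong convexity constant enters (18). The common weight $\gamma_1$ must respect the lower curvature bounds of the agents. The law in [12] already requires each non-root agent to hear from its children; (18) requires this of the root too. Both schemes are implicit and use their full history.

### 3.3. Directed cooperative networks

Let $J$ be an irreducible Metzler matrix. Its off-diagonal entries describe an arbitrary strongly connected digraph, which need not be balanced. Consider
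$$\mathrm Dx=(J-\operatorname{diag}b)x,\qquad \mathrm Db_i=x_i^2,\qquad x(0)>0.\tag{22}$$
Powers of vectors are taken componentwise.

**Theorem 3.4.** Let $J_0=J-\operatorname{diag}b^0$ satisfy $0<\lambda_{\max}(J_0)<1$. The equation $J_0\phi=\phi^3$ has a unique positive solution. Every solution of (22) satisfies
$$x(k)\to0,\qquad b(k)\to b^*=b^0+\phi^2,\qquad \frac1k\sum_{j=1}^kx_i(j)^2\sim\frac{\phi_i^2\,k^{-\alpha}}{\Gamma(2-\alpha)} .$$
Moreover, $\lambda_{\max}(J-\operatorname{diag}b^*)=0$.

*Proof.* The vector $J_0\phi-\phi^3$ is nonnegative at small multiples of a Perron vector of $J_0$, and nonpositive at large multiples. For small $\tau>0$, the map $\phi\mapsto\phi+\tau(J_0\phi-\phi^3)$ preserves order on the box between two such multiples. It maps this box into itself and therefore has a positive fixed point $\phi$.

Put $J_*=J-\operatorname{diag}b^*$. Then $J_*\phi=0$, so $\lambda_{\max}(J_*)=0$. Let $\psi>0$ satisfy $J_*^\top\psi=0$, and put $P=\operatorname{diag}(\psi_i/\phi_i)$. The symmetric Metzler matrix $PJ_*+J_*^\top P$ annihilates $\phi>0$, so it is negative semidefinite.

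Use the inner product with weight $P$ on both $x$ and $b$. Then
$$\langle z-(0,b^*),\mathrm Dz\rangle_P=x^\top PJ_*x\le0.\tag{23}$$

Let $S'=\{\beta:\lambda_{\max}(J-\operatorname{diag}\beta)\le0\}$. The following computation is a form of the convexity of the Perron eigenvalue in the diagonal [3]. Take $\beta\in S'$, let $\chi>0$ be a Perron vector of $J-\operatorname{diag}\beta$, and put $t_i=\chi_i/\phi_i$. Then $\beta_i-b_i^*\ge(J_*\chi)_i/\chi_i$, and
$$\sum_i\psi_i\phi_i(\beta_i-b_i^*)\ge\sum_{i,j}\psi_i(J_*)_{ij}\phi_j\frac{t_j}{t_i}\ge\sum_{i,j}\psi_i(J_*)_{ij}\phi_j\,(1+\log t_j-\log t_i)=0.$$
Equivalently,
$$\langle\beta-b^*,b^0-b^*\rangle_P\le0\quad\text{for all }\beta\in S'.\tag{24}$$

Lemma 2.3 applies with a large constant gain. Since $b(k)\ge b^0$, one has $\lambda_{\max}(J-\operatorname{diag}b(k))<1$. By Lemma 2.6, every gain outside $S'$ is repelling. As in Step 1 of Theorem 3.1, the Cesàro means of $\operatorname{dist}(z,\{0\}\times S')$ tend to zero.

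Together with (23) and (24), this verifies the hypotheses of Lemma 2.1. Hence $z\to(0,b^*)$, and (2) gives the mean square asymptotics. The argument applies to any positive solution $\phi$, so that solution is unique. □

### 3.4. The rate of error-driven adaptation

The next result requires neither symmetry nor a Lyapunov function.

**Theorem 3.5.** In the detectable system (5), let $\sigma>0$ and let $b^0$ be unstable. There is a nonrandom $c>0$ such that every solution almost surely satisfies
$$\frac1k\sum_{j=1}^k|v(j)|^2\ge ck^{-\alpha}\quad\text{for all sufficiently large }k.$$

*Proof.* By Lemma 2.5, $b^0$ is almost surely repelling with a nonrandom radius $\rho$. Suppose that $\sum_{j\le k}|v(j)|^2<ck^{1-\alpha}$ for infinitely many $k$. Along these $k$, Lemma 2.7 and $b-b^0=\mathrm Iq(v)$ give
$$\rho\,(k-o(k))\le\sum_{j\le k}|b(j)-b^0|\le C\Big(\sum_{j<k}h_j\Big)\sum_{j\le k}|v(j)|^2\le C'ck.$$
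Here $C'$ depends only on $q$ and $\alpha$. This is impossible if $c<\rho/C'$. □

Consider now the consensus algorithm (21)–(22) of [12], with dither added:
$$\mathrm Dx=-g(x)-\mathcal L^bx-\mathcal Ly+\xi,\qquad \mathrm Dy=\mathcal L^bx,\qquad \mathrm Db_p=\gamma_2q_p(\Xi x).\tag{25}$$
Here $\gamma_2>0$, $y\in\mathbb R^{Nn}$, and
$$q_p(\mu)=|\mu_p|^2-\sum_{j:\,i_j=p+1}\mu_j^\top\mu_p.$$
The matrix $\mathcal L^b$ is obtained from $\mathcal L$ by replacing the tree weights with $b$, and $\mathcal L^{b^0}=\mathcal L$.

Choose $y^*$ with $\mathcal Ly^*=-g(x^*)$. Put $\tilde x=x-x^*$ and $\tilde y=y-y^*$, and use the state $u=(\tilde x,\Xi\tilde y)$.

**Corollary 3.6.** Let Assumptions 1 and 2 hold and let $\sigma>0$.

1. If the linearization of (25) with gains frozen at $b^0$ has an eigenvalue in $\Lambda$, then almost surely $\frac1k\sum_{j\le k}|x(j)-x^*|^2\ge ck^{-\alpha}$ for large $k$.
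2. If $\gamma_1$ is sufficiently small, then $\frac1k\sum_{j\le k}|x(j)-x^*|^2=O(k^{-\alpha})$.

*Proof.* System (25) has the form (5) with $v=\tilde x$. It is detectable because $|\Xi\tilde y|\le C|\mathcal L\tilde y|$. The equation for $y$ does not contain $y$, so a left eigenvector with zero $x$ block has eigenvalue zero. Thus an eigenvalue in $\Lambda$ makes $b^0$ unstable, and Theorem 3.5 proves assertion 1.

For assertion 2, we verify the hypothesis of Lemma 2.3, so the dither is omitted from the computation. Let $\eta$ be $\tilde x+\tilde y$ minus its consensus projection. Put $\chi=\tilde x_1-\eta_1$ and $\mu=\Xi\tilde x$. These are linear coordinates for $u$, and $\tilde x_i=\chi+O(|\eta|+|\mu|)$.

Let $\tilde g=g(x)-g(x^*)$, and let $\bar g$ be the average of its blocks. The root has no adaptive incoming edge, so
$$\mathrm D\chi=-\bar g-(\mathcal L\tilde x)_1,\qquad \mathrm D\eta=-(\tilde g-1_N\otimes\bar g)-\mathcal L\eta+\mathcal L\tilde x.$$
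By Assumptions 1 and 2, for $\gamma_1\le1$,
$$\chi^\top\mathrm D\chi+\eta^\top\mathrm D\eta\le-c\gamma_1|\chi|^2-c|\eta|^2+C\gamma_1|\eta|(|\chi|+|\eta|)+C|\mu|(|\chi|+|\eta|),$$
with constants independent of $\gamma_1$. For small $\gamma_1$, the first three terms form a negative definite quadratic form in $(|\chi|,|\eta|)$.

The tree edges contribute $-\sum_pb_pq_p(\mu)$ to $\mu^\top\mathrm D\mu$. As in [12, 16], this gives
$$\mu^\top\mathrm D\mu+\gamma_2^{-1}(b-b^\sharp)^\top\mathrm Db\le-\sum_pb^\sharp_pq_p(\mu)+C|\mu|(|\chi|+|\eta|+|\mu|),$$
with $C$ independent of $b$ and $b^\sharp$. Young's inequality gives
$$q_p(\mu)\ge\frac12|\mu_p|^2-\frac N2\sum_{j:\,i_j=p+1}|\mu_j|^2.$$
Take $b_p^\sharp=R(2N)^{d_p}$, where $d_p$ is the depth of node $p+1$. Then $\sum_pb_p^\sharp q_p(\mu)\ge R|\mu|^2/4$. For large $R$, the sum of the two estimates is at most $-c|u|^2$, and Lemma 2.3 applies. □

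Under the hypotheses of assertion 1, algorithm (25) cannot reach the rate $k^{-\alpha}$ of Theorem 3.3. A signal of size $k^{-\alpha/2}$ is needed to hold fractional gains away from their initial values. In (25) that signal is the optimization error, while in (18) the probe supplies it.

**Remark 3.** Lemma 2.7 of [12] asserts that $\mathrm D(|X|^2+|Y|^2)\le-\mu|X|^2$ with $\mu>0$ forces $X\to0$. Sparse pulses, a known obstruction to fractional Barbalat lemmas [7], refute this. Let $X$ be the indicator of the powers of two. Then
$$\mathrm IX^2(k)\le1+(1+\log_2k)\,h_{\lfloor k/2\rfloor}$$
is bounded. For large $C$, define $Y^2=C-X^2-\mu\,\mathrm IX^2$. The hypothesis holds with equality, but $X\not\to0$. No proof above uses that lemma.

## 4. EXAMPLES

### 4.1. Fractional and integer order

Consider the scalar system $\mathrm Dx=(J-b)x$, $\mathrm Db=x^2$, with $0<J-b^0<1$ and $x(0)>0$. By Theorem 3.4, $b\to J$ for every $\alpha\in(0,1)$, however large $x(0)$ is.

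For the corresponding ordinary differential equation, $x^2+(b-J)^2$ is conserved, and
$$b(\infty)=J+\sqrt{(J-b^0)^2+x(0)^2}.$$
The classical law thus adds more than twice the necessary gain, and its excess grows without bound with $x(0)$. The fractional law removes the excess at the price of algebraic decay.

### 4.2. A star with nonconvex leaves

In Theorem 3.3, let $n=1$, $b^0=0$ and $\sigma>0$, and let the tree be a star with $m$ leaves. Suppose that $H=\operatorname{diag}(h,-\kappa,\dots,-\kappa)$ with $\kappa>0$ and $h>m\kappa$.

By uniqueness and symmetry, all entries of $b^*$ are equal. By a Schur complement, a common gain $\beta$ is feasible exactly when $\beta>\kappa$ and $h\ge m\beta\kappa/(\beta-\kappa)$. Hence, almost surely,
$$b_p(k)\to\frac{h\kappa}{h-m\kappa}.$$

### 4.3. The DST algorithm on a directed cycle

Take (25) on the directed cycle with six nodes and weights $1/2$, with $\alpha=0.8$. At $\gamma_1=0$, each nonzero eigenvalue $l$ of $\mathcal L$ produces the eigenvalues $le^{\pm2\pi\mathrm i/3}$ of the frozen linearization.

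The choice $l=\frac12e^{\pi\mathrm i/3}$ gives $\lambda=\frac12e^{-\pi\mathrm i/3}$. Since $2^{-5/4}<2\cos(5\pi/12)$, one has $|1-\lambda^{1/\alpha}|<1$, so $\lambda\in\Lambda$. This persists for small $\gamma_1$.

Both parts of Corollary 3.6 therefore apply. For any costs satisfying Assumption 1, any $\sigma>0$ and sufficiently small $\gamma_1$, the root mean square error is almost surely of exact order $k^{-\alpha/2}$. This includes convex quadratic costs.

## 5. CONCLUSIONS

Under the stated step-size and dither or positivity conditions, fractional adaptation finds minimal gains in symmetric networks without quadratic terms and in linear cooperative networks. The fading memory of the fractional sum pulls the gains back, and instability stops them at the boundary. With a probe and a two-way spanning tree, this mechanism gives a distributed optimization algorithm with rate $k^{-\alpha}$ and optimal convexifying gains.

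Three questions are not settled here. They are the pointwise convergence of the original DST algorithm, the removal of the dither outside the cooperative case, and the speed at which the gains approach their limit.
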